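# A Family of Scaling Laws for Channel Capacity Problems with Totally Positive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian noise, the capacity-achieving input on an interval of length $L$ has $K\asymp L^{4/3}$ atoms. This was predicted by Abbott and Machta and recently proved. We find the corresponding law for every even, totally positive additive noise whose characteristic function $e^{-\psi(k)}$ satisfies $\psi(k)=O(k\psi'(k))$. Within this class, if $\psi\sim\lambda k^\alpha$ with $1/2<\alpha\le2$, then $K$ is asymptotic to an explicit multiple of $L^{1/\zeta}$, where $\zeta=1-1/(2\alpha)$. Every exponent $\zeta\in(0,3/4]$ therefore occurs. In the same class, the optimal input has finite support for all $L$ exactly when $\int_0^\infty\psi'^2=\infty$. Otherwise, for large $L$, it is exactly uniform outside two boundary layers of bounded width.

## 1 Introduction

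An additive channel turns a signal $x\in[-L/2,L/2]$ into an output $Y=x+\xi$, where the noise $\xi$ has density $f$. Its capacity $I$ is the largest mutual information between input and output. The input distribution $p_\star$ that attains it is often made of finitely many atoms, whose number $K$ grows as the noise becomes small compared with $L$.

Abbott and Machta [1] gave a heuristic derivation of this growth for Gaussian noise:
$$
I\sim\zeta\log K,\qquad K\asymp L^{1/\zeta},\qquad \zeta=3/4 .
$$
They expected the exponent to hold much more widely. The Gaussian law has now been proved, with its constant [7, 8]. Here we determine how the law depends on the noise.

We consider noise that is a sum of independent Gaussian and Laplace variables:
$$
\hat f(k)=e^{-\psi(k)},\qquad \psi(k)=\frac v2k^2+\sum_j\log\Big(1+\frac{k^2}{a_j^2}\Big),\qquad v\ge0,\quad\sum_ja_j^{-2}<\infty. \tag{1}
$$
By Schoenberg's theorem [13], these are exactly the even densities for which the kernel $f(y-x)$ is totally positive. We assume one growth condition: for some $C_0\ge1$,
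$$
\psi(k)\le C_0\,k\psi'(k)\qquad(k\ge1). \tag{2}
$$
It holds whenever $\psi\sim\lambda k^\alpha$ with $\lambda,\alpha>0$. It excludes finite sums of Laplace variables.

The answer is governed by two functions,
$$
\Lambda(q)=\frac2\pi\int_0^q\psi'(k)^2\,dk,\qquad K_*(L)=\frac1\pi\int_0^\infty\Big(\frac L2-\Lambda(q)\Big)_+dq .
$$
The first is, to leading order, the distance from the boundary at which the spacing of the atoms falls to $2\pi/q$.

**Theorem 1.** *Let the noise satisfy (1) and (2).*

*(a) If $\Lambda(\infty)=\infty$, then $p_\star$ has finite support for every $L$, and*
$$
K=K_*\big((1+o(1))L\big)\qquad(L\to\infty).
$$
*The gaps between atoms that are longer than $2\pi/q$ have total length $\min(2\Lambda(q),L)+o(L)$, uniformly in $q$.*

*(b) If $\Lambda(\infty)<\infty$, then for all large $L$ there is $r=L/2-O(1)$ such that $p_\star$ has a constant positive density on $(-r,r)$. Outside $[-r,r]$ it consists of two infinite sequences of atoms, converging to $\pm r$.*

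**Corollary 2.** *Suppose (1) holds and $\psi(k)\sim\lambda k^\alpha$ with $\lambda>0$. Such noise exists for every $\alpha\in(0,2]$. If $\alpha>1/2$, then*
$$
K\sim\frac\zeta\pi\left(\frac{\pi(2\alpha-1)}{2\alpha^2\lambda^2}\right)^{\frac1{2\alpha-1}}\Big(\frac L2\Big)^{1/\zeta},\qquad I\sim\zeta\log K,\qquad \zeta=1-\frac1{2\alpha}. \tag{3}
$$
*If $\alpha=1/2$, then $\log K\sim\pi L/\lambda^2$. If $0<\alpha<1/2$, case (b) holds.*

The known Gaussian law is the case $\psi=k^2/2$.

Section 2 reviews earlier work and states the results we quote. Section 3 proves part (a), by comparing $p_\star$ with slowly modulated combs. Section 4 proves part (b) and the corollary. The appendix shows that the gaps are ordered.

## 2 Prior Work

Smith [2] proved that the optimal input is finite for Gaussian noise, and Tchamkerten [12] extended discreteness to a class of analytic noise densities. The exponent $3/4$ was seen numerically in [3] and explained in [1].

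For Gaussian noise, Dytso, Yagli, Poor and Shamai [4] proved $cL\le K\le CL^2$. The lower bound was raised to order $L\sqrt{\log L}$ in [5] and to order $L^{4/3}$ in [6]. The closest results to ours are those of Li [7] and of Fan, Zou, Gao and Wang [8], who independently proved
$$
K\sim\frac3{4\pi}\Big(\frac{3\pi}2\Big)^{1/3}\Big(\frac L2\Big)^{4/3}.
$$
Four-thirds laws have also been obtained with a power constraint, including a second term [9], for Sibson information [10], and for the Poisson channel [11]. We use none of these counting theorems.

We do use two classical facts. Write $\operatorname{sc}(g)$ for the number of sign changes of a function or signed measure $g$ of at most polynomial growth.

* **Variation diminishing** [13, 14]. If $f$ has the form (1), then $\operatorname{sc}(f*g)\le\operatorname{sc}(g)$.
* **Multiplicities** ([14]; see also [7, Lemma 1]). The convolution of a nonzero function $g$ with a Gaussian has at most $\operatorname{sc}(g)$ real zeros, counted with multiplicity.

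For a positive measure $\mu$ put $\mathcal G[\mu]=f*\log(f*\mu)$. Since the logarithm is increasing, the first fact gives
$$
\operatorname{sc}\big(\mathcal G[\mu]-\mathcal G[\mu']\big)\le\operatorname{sc}(\mu-\mu'). \tag{4}
$$

Several ideas below are borrowed. Sign counting was applied to this problem in [4, 15], and (4) is used in [7, 8] to compare the optimum with its own translates and reflections. Our Lemma 3 adapts Li's proof that the gaps are ordered. Lemma 4 combines a capacity bound in the style of McKellips [16], a relative entropy bound as in [5], and a test function from [8]. Modulated combs are the starting point of [1], and the role of a half-period phase shift was identified in [7].

The new step is to insert a modulated comb into (4). This needs information about $\hat f$ only on the real axis, so it also applies when $f$ is not analytic.

## 3 Derivation

The mechanism can be seen heuristically. Near a large wavenumber $q$, convolution with $f$ acts on the envelope of a wave as a translation by $i\psi'(q)$. Two convolutions therefore shift the phase of a comb of local wavenumber $q(x)$ by $2\psi'(q)^2q'(x)$. Optimality requires the atoms to lie at the troughs of the smoothed comb, which suggests that the shift equals $\pi$. This is the equation $\frac{d}{dx}\Lambda(q(x))=1$. We prove it as two inequalities.

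Put $A=L/2$. Constants may depend on $f$ and on parameters declared fixed, but not on $L$. For a large wavenumber $q$ write
$$
\ell=\psi'(q),\qquad\nu=q\ell,\qquad E=e^{-2\psi(q)},\qquad\delta=e^{-\nu/100},\qquad\rho_0=q/2\pi .
$$
By (1), $k\psi'(k)$ increases and $\psi'(k)/k$ does not increase. Hence
$$
\frac qk\le\frac{\psi'(k)}{\ell}\le\frac kq\quad(k\ge q),\qquad q\Lambda'(q)=\frac2\pi\nu\ell\le3\Lambda(q), \tag{5}
$$
$$
\psi(bq)-\psi(q)\ge\nu\log b\quad(b>0),\qquad\psi(q)-\psi(bq)\ge\tfrac12(1-b^2)\nu\quad(0\le b\le1). \tag{6}
$$
With (2), this gives $\nu/2\le\psi(q)\le C_0\nu$ and $q^c\le\nu\le Cq^2$. In particular, every power of $q$ is $e^{o(\nu)}$. The density $f$ is a log-concave Schwartz function with $ce^{-Cy^2}\le f(y)\le Ce^{-c|y|}$.

### Optimality and gaps

The optimal input exists by compactness. It is unique, and hence even, because the entropy $S$ is strictly concave and $\hat f$ has no zeros. Put $\mu=e^{S(Y)}p_\star$ and $G=\mathcal G[\mu]$. Then $G(x)=I-D_{\rm KL}(f(\cdot-x)\,\|\,f*p_\star)$, and the standard necessary and sufficient condition for optimality [2] reads
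$$
G\ge0\ \text{ on }[-A,A],\qquad G=0\ \text{ on }\operatorname{supp}\mu .
$$

A *gap* of a compact set is a bounded component of its complement. The next lemma is proved in the appendix.

**Lemma 3.** *There is a compact symmetric set $Z\subset[-A,A]$, containing $\pm A$ and $\operatorname{supp}\mu$, on which $G=0$, with the following property. If $(a,b)$ is a gap of $Z$ and $b>0$, the points of $Z\cap[b,A]$ are at least $b-a$ apart.*

Let $\rho(x)$ be the reciprocal length of the gap containing $x$. Set $\rho=\infty$ on $Z$ and $\rho=0$ outside $[-A,A]$. Up to a null set, $\rho$ is a nonincreasing function of $|x|$. Define the depth $d(q)\in[0,A]$ by
$$
\{\rho\ge q/2\pi\}=\{|x|\le A-d(q)\}\quad\text{up to a null set}.
$$
The gaps longer than $2\pi/q$ have total length $2d(q)$, and
$$
\int\min(\rho,q/2\pi)\,dx=\frac1\pi\int_0^q\big(A-d(k)\big)\,dk . \tag{7}
$$
If $Z$ is finite, then $\int\rho=\#Z-1$.

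**Lemma 4.** *We have $L\le e^{S(Y)}\le L+C$, so $I=\log L-S(\xi)+O(1/L)$. For each fixed $q$, the depth $d(q)$ is bounded uniformly in $L$.*

*Proof.* By log-concavity there is $M$ with $\mathbb E[\xi-b\mid\xi>b]\le M$ for all $b\ge0$. Let $\kappa(y)=|y|-A-M$ for $|y|>A$, and $\kappa=0$ otherwise. Then $\mathbb E\kappa(Y)\le0$. Comparison with the density $e^{-\kappa}/(L+2e^M)$ gives $S(Y)\le\log(L+2e^M)$. The uniform input gives output entropy at least $\log L$. This proves the first claim.

Put $F=Lf*p_\star$ and $F_0=f*1_{[-A,A]}\le1$. Averaging $G\ge0$ over $[-A,A]$ bounds $D_{\rm KL}(F_0/L\,\|\,F/L)$ by the difference of the two output entropies, which is at most $C/L$. Hence $\|\sqrt F-\sqrt{F_0}\|_2\le C$. It follows that $F-1_{[-A,A]}$ is bounded in $L^1+L^2$.

Let $r=\pi/(2q)$. Take a nonzero real Schwartz function $b$ with compactly supported Fourier transform. For large $M'$, the function $(r^2-x^2)b(M'x)^2$ has positive integral. It equals $f*h$ for a Schwartz function $h$.

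At points at least $r$ away from $Z$ we have $h*F\le0$. On the other hand, $h*1_{[-A,A]}\ge\frac12\int h>0$ on $[-A+C,A-C]$. The difference of these two functions is bounded in $L^2$. So the points of $[-A,A]$ at distance at least $r$ from $Z$ have bounded measure. They include the middle half of every gap longer than $2\pi/q$. ∎

### Variable spacing

We measure the modulation of a comb in the variable $s=x/\ell$. Two kernels appear:
$$
P(s)=\tfrac14\operatorname{sech}(\pi s/4),\qquad Q(s)=\int(u-|s|)_+P(u)\,du .
$$
Both are positive, even and exponentially decaying. They satisfy
$$
\hat P(\omega)=\operatorname{sech}2\omega,\qquad P*g-g=Q*g'',\qquad\int Q=2 .
$$

**Proposition 5.** *Fix $M,\tau>0$, and let $q$ be sufficiently large. Let $\theta$ be any real function whose derivative is bounded by $M$ and $M$-Lipschitz. Then there are increasing functions*
$$
\varphi_0(x)=\rho_0x+(P*\theta)(s)-\tfrac12+e_0(s),\qquad\varphi_1(x)=\rho_0x+\theta(s)+e_1(s),
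$$
*with $|e_i|,|e_i'|\le\tau$, and a function $a(x)\ge E/C$, with the following property. For every real $t$ there is a positive measure $\mu_t$, carried by $\{\varphi_0+t\in\mathbb Z\}$ and of bounded mass on unit intervals, such that*
$$
\big|\mathcal G[\mu_t]-a\,\big(1-\cos2\pi(\varphi_1+t)\big)\big|\le E\delta^3\quad\text{on }\mathbb R. \tag{8}
$$
*If $\theta=0$, then $e_0=e_1=0$.*

*Proof.* Norms are supremum norms, $D=-i\partial$, and $j\in\{1,2\}$. A Fourier multiplier supported in an interval of bounded length acts on $L^\infty$ with norm at most a constant times its $C^1$ norm. For a fixed smooth even cutoff $\chi$ we have three estimates.

* **(M1)** If $\operatorname{supp}\chi\subset[-b,b]$ and $g$ is bounded and holomorphic on $0\le\operatorname{Im}x\le R\ell$, then $\|\chi(D/q)g\|\le q^Ce^{bR\nu}\|g(\cdot+iR\ell)\|$. This follows by shifting the contour.
* **(M2)** If $\chi=1$ on $[-b,b]$, the multiplier $e^{-j\psi(k)}(1-\chi(k/q))$ has kernel bounded by $q^Ce^{-j\psi(bq)}/(1+x^2)$. This follows from two integrations by parts and (6).
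* **(M3)** If $\operatorname{supp}\chi\subset[-b,b]$, then $\chi(D/q)e^{j\psi(D)}$ has norm at most $q^Ce^{j\psi(bq)}$.

*The phase.* Convolve $\theta$ with a real band-limited Schwartz approximate identity, chosen in terms of $M$ and $\tau$, to get $\tilde\theta$ within $\tau/2$ of $\theta$ in $C^1$. The function $\vartheta=P*\tilde\theta$ is entire, and its derivative is bounded on every horizontal strip. The formula for $\hat P$ gives $\operatorname{Re}\vartheta(s+2i)=\tilde\theta(s)$ for real $s$. Set
$$
\varphi_0=\rho_0x+\vartheta(s)-\tfrac12,\qquad B=e^{2\pi i\vartheta},\qquad\Theta=e^{2\pi i\varphi_0}=-e^{iqx}B(s).
$$
With $R=50C_0$, both $B$ and $1/B$ are uniformly bounded on $|\operatorname{Im}s|\le R$.

*The first harmonic.* Let $m(\omega)=e^{\psi(q)-\psi(q+\omega/\ell)}$. Then
$$
V_j:=f^{*j}*\Theta=-E^{j/2}e^{iqx}B_j(s),\qquad B_j=m(D_s)^jB .
$$
By (5), $m\to e^{-\omega}$ locally in $C^1$ as $q\to\infty$. Also $m^j$ and its derivative are $O(e^{(4C_0+1)|\omega|})$. For $\omega\ge-\nu/2$ this follows from (5). For $\omega<-\nu/2$ it follows from $m\le e^{C_0\nu}$ and $|\psi'(k)|\le C|k|$.

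Split $B$ by a smooth partition of unity into pieces with frequencies in $[n-1,n+1]$, $n\in\mathbb Z$. By a contour shift, the $n$th piece is $O(e^{-(R-1)|n|})$ on $|\operatorname{Im}s|\le1$. Dominated convergence of the sum over $n$ shows that $B_j$ is holomorphic there, and that
$$
B_j(s)=B(s+ij)+o(1)\quad\text{uniformly on }|\operatorname{Im}s|\le1. \tag{9}
$$
Put $a=2|V_2|$ and $\varphi_1=\rho_0x+\frac1{2\pi}\arg B_2(s)$, taking the branch of the argument near $2\pi\tilde\theta$. By (9) and Cauchy's estimate, these have the stated form. Both phases increase, because $\rho_0\ell\to\infty$.

*The weights.* Let $U=2|V_2|+f*|V_1|^2$. By (9), $U/E$ extends to a bounded holomorphic function on $|\operatorname{Im}x|\le\ell$. Take $\chi$ equal to one on $[-\frac1{20},\frac1{20}]$ and supported in $[-\frac1{10},\frac1{10}]$, and set
$$
w=\chi(D/q)e^{2\psi(D)}U .
$$
The same partition of unity, together with (M3) and (6), gives
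$$
f*f*w=U+O(Ee^{-\nu/20}),\qquad\|w\|\le e^{-0.98\nu},\qquad\|f*w\|\le\sqrt E\,e^{-\nu/4}. \tag{10}
$$
Define
$$
\mu_t=(1+w)\sum_{n\in\mathbb Z}e^{2\pi int}\Theta^n .
$$
By Poisson summation, this measure has an atom of mass $(1+w)/\varphi_0'$ at each point where $\varphi_0+t$ is an integer.

*The remainder.* Write $\mu_t=1+w+2\operatorname{Re}(e^{2\pi it}\Theta)+\mathcal R$. We claim that
$$
\|f^{*j}*\mathcal R\|=O(E^{j/2}e^{-\nu/4}). \tag{11}
$$
For the term $w\Theta$ and its conjugate, use a cutoff equal to one on $[-0.7,0.7]$ and supported in $[-0.8,0.8]$. Bernstein's inequality gives $\|w(\cdot+iR\ell)\|\le e^{R\nu/10}$, and $\|\Theta(\cdot+iR\ell)\|\le Ce^{-R\nu}$. By (M1), the low frequencies contribute at most $e^{-R\nu/10+o(\nu)}\le E^2$. By (M2), (6) and (10), the high frequencies contribute at most $q^CE^{j/2}e^{-0.98\nu}(0.7)^{-2\nu}$. This is enough, since $2\log(1/0.7)<0.72$.

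The terms with $|n|\ge2$ form a measure of bounded variation on unit intervals. Use a cutoff equal to one on $[-1.5,1.5]$ and supported in $[-1.8,1.8]$. Applying (M1) term by term bounds the low frequencies by
$$
q^Ce^{1.9R\nu}\sum_{n\ge2}(Ce^{-R\nu})^n\le E^2 .
$$
By (M2) and (6), the high frequencies contribute at most $q^CE^{j/2}(1.5)^{-\nu}$. This proves (11).

*The logarithm.* Put $W=f*\mu_t-1$. By (10) and (11), $W=2\operatorname{Re}(e^{2\pi it}V_1)+O(\sqrt Ee^{-\nu/4})$. Therefore
$$
\log(1+W)=W-|V_1|^2-\operatorname{Re}(e^{4\pi it}V_1^2)+O(Ee^{-\nu/4}).
$$
By (M1) with $R=b=1$ and (M2) with $b=\frac12$, we have $\|f*V_1^2\|\le q^CEe^{-\nu/8}$. Convolving with $f$ and using (11) gives
$$
\mathcal G[\mu_t]=f*f*w-f*|V_1|^2+2\operatorname{Re}(e^{2\pi it}V_2)+O(Ee^{-\nu/10}).
$$
By (10), this equals $2|V_2|+2\operatorname{Re}(e^{2\pi it}V_2)+O(Ee^{-\nu/20})$, which gives (8). ∎

### Counting cells

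The *cells* of an increasing function $\varphi$ are the intervals $\{n\le\varphi<n+1\}$, $n\in\mathbb Z$. For a nonempty compact set $X$, let $N_X(\varphi)$ be the number of cells that meet $X$. Its average over shifts is the measure of $\varphi(X)+[0,1]$:
$$
\bar N_X(\varphi):=\int_0^1N_X(\varphi+t)\,dt=1+\int_X\varphi'+\sum_{\text{gaps of }X}\min(1,\Delta\varphi). \tag{12}
$$
Here $\Delta\varphi$ is the increment across a gap. Call a point of $X$ *exposed* if it borders a component of $\mathbb R\setminus X$ on which $\varphi_1$ increases by at least $1-2\delta$.

**Lemma 6.** *Take $\varphi_0,\varphi_1$ from Proposition 5, with $q$ large. Suppose $G\le E^2$ on $X$ and $G\ge-E^2$ on its convex hull. Let $\mathcal E(t)$ count the exposed points at which $\varphi_1+t$ is within $\delta$ of an integer. Then*
$$
N_X(\varphi_1+t)\le N_{\operatorname{supp}\mu}(\varphi_0+t)+1+\mathcal E(t). \tag{13}
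$$
*If $\operatorname{diam}X\le q^5$, then*
$$
\bar N_X(\varphi_1)\le\bar N_{\operatorname{supp}\mu}(\varphi_0)+1+o(1). \tag{14}
$$

*Proof.* Let $\mu'=e^{-3E\delta^3}\mu_t$, and note that $E<\delta^3$. By (8), $\mathcal G[\mu']<-E^2$ where $\varphi_1+t$ is an integer. Also $\mathcal G[\mu']>E^2$ where $\varphi_1+t$ is at least $\delta$ from the integers. Call this part of a cell its core.

Suppose $n$ cores meet $X$. Then $G-\mathcal G[\mu']$ is negative at a point of each, and positive somewhere between any two successive such points. It has at least $2n-2$ sign changes.

Each cell of $\varphi_0+t$ carries $\mu'$-mass only at its left endpoint. Hence $\operatorname{sc}(\mu-\mu')\le2N_{\operatorname{supp}\mu}(\varphi_0+t)$, and (4) gives $n\le N_{\operatorname{supp}\mu}(\varphi_0+t)+1$.

If a cell meets $X$ but its core does not, the cell contains a point counted by $\mathcal E(t)$. This proves (13). There are $O(1+q\operatorname{diam}X)$ exposed points, and each is counted for a fraction $2\delta$ of the shifts. Averaging gives (14). ∎

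### Constant spacing

Take $\theta=0$ and $X\supset\operatorname{supp}\mu$. Then (14) has a simple meaning.

> $(*)$ For a randomly shifted lattice of spacing $2\pi/q$, the mean number of cells that meet $X$ but miss $\operatorname{supp}\mu$ is at most $1+o(1)$.

Choose $X=Z$ and let $q\to\infty$ at fixed $L$. We see that at most one isolated point of $Z$ carries no mass. By symmetry, **every isolated point of $Z$ other than the origin is an atom of $\mu$.**

The same statement rules out a large cluster at the centre.

**Lemma 7.** *There is $\epsilon_0>0$ such that the following holds for large $q$. If $L\le q^4$ and $A-d(q)\le\epsilon_0\ell/2$, then $Z$ is finite and*
$$
\#Z\le1+\nu+\frac1\pi\int_0^q\big(A-d(k)\big)\,dk .
$$

*Proof.* Put $J=[-\epsilon_0\ell,\epsilon_0\ell]$ and $n=\lfloor\nu\rfloor-6$. Suppose $J$ contains $n$ points of $Z$. By (6), $e^{-\psi(k)}\le(q/k)^\nu$ for $k\ge q$. So Fourier inversion gives
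$$
(1+y^4)|f^{(n)}(y)|\le Cn^4\int(1+|k|)^{n+4}e^{-\psi(k)}dk\le Cn^4(2q)^{n+5}.
$$
Also $|\log(f*\mu)(y)|\le C(1+L^2+y^2)$. Hence $|G^{(n)}|\le q^C(2q)^n$ on $J$. Since $G$ has $n$ zeros there,
$$
\sup_J|G|\le q^C\frac{(4\epsilon_0\nu)^n}{n!}\le q^C(12\epsilon_0)^n .
$$
For small $\epsilon_0$ this is below $e^{-4\psi(2q)}$, because $\psi(2q)\le C\nu$.

We may therefore apply $(*)$ at wavenumber $2q$, with $X=Z\cup J$. In the interval $(\epsilon_0\ell/2,\epsilon_0\ell)$, points of $Z$ are more than two lattice spacings apart. So at least $\epsilon_0\nu/(4\pi)-3$ of the cells in this interval miss $Z$. This contradicts $(*)$.

Thus $J$ contains fewer than $n$ points of $Z$. It follows that $Z$ is finite and $\int(\rho-\rho_0)_+\le\nu$. Now use (7). ∎

### Growth of the density

Fix a large number $H$, and put
$$
q^+=q+\frac{2\pi H}\ell,\qquad T=\frac{d(q^+)-d(q)}\ell,\qquad u(s)=\ell\big(\rho(\ell s)-\rho_0\big).
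$$
On the negative half-line $u$ is nondecreasing, and $0\le u<H$ on an interval of length $T$. By (5),
$$
\Lambda(q^+)-\Lambda(q)=(1+o(1))\,4H\ell. \tag{15}
$$
So we must show that $T\approx4H$.

**Lemma 8.** *Fix $\epsilon\in(0,1/100)$ and a sufficiently large $H$. For all large $q$ and all $L$,*
$$
d(q^+)-d(q)\le(1+8\epsilon)\,4H\ell+\sqrt\delta\,d(q).
$$

*Proof.* We build a comb whose troughs interlace with $Z$. If $T$ is too large, the atoms of this comb fail to interlace, and (13) is violated.

Assume $T\ge4H$. Let $(s_0,s_0+T)$ be the interval on which $0\le u<H$, so that $\ell s_0\in Z$. Gaps there have length at most $2\pi/\nu$ in the variable $s$. Choose $s_1\in[s_0+T-2,s_0+T-1]$ with $\ell s_1\in Z$. We call $[s_0,s_1]$ and its mirror image the *bands*. On each side there are $p\le\rho_0d(q)$ gaps beyond the band.

*The comb.* Choose an even function $\sigma$ as follows.

* For $s\le s_0$, $\sigma=1$.
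* On $[s_0,s_1]$ it falls to $0$ on an initial piece, then rises monotonically to at most $H$, and falls to $-1$ on a final piece. The two end pieces have length at most one, and $\int_{s_0}^{s_1}|\sigma-u|\le\epsilon/10$.
* On $[s_1,0]$ it equals $-1$, minus a triangular bump on $[-1,0]$ of area in $[0,1)$.

Since $u$ is monotone, a short moving average achieves this with a Lipschitz constant depending only on $H$ and $\epsilon$. The total variation of $\sigma$ is $O(H)$.

Let $\Sigma(s)=\int_0^s\sigma$, and choose the area of the bump so that $\rho_0\ell s_0+\Sigma(s_0)$ is an integer. On each band there is then a primitive $n(x)$ of $\rho$, taking consecutive integer values on $Z$, with
$$
|\rho_0x+\Sigma(s)-n(x)|\le\epsilon/10 .
$$

Let $g\ge0$ be the restriction of $\sigma'$ to the rising piece, so $\int Q*g\le2H$. At points of $[s_0,s_1]$ at least $\sqrt H/2$ from its ends, $|Q*\sigma'-Q*g|\le\epsilon/10$ if $H$ is large. Define
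$$
\mathcal S=\{s\in[s_0+\sqrt H,\ s_1-\sqrt H]:\ Q*\sigma'(s)\le\tfrac12-2\epsilon\}.
$$
Choose a maximal $4H^{1/4}$-separated set $y_1,\dots,y_m$ in $\mathcal S$. By Markov's inequality,
$$
8H^{1/4}m\ge|\mathcal S|\ge T-3\sqrt H-\frac{4H}{1-6\epsilon}. \tag{16}
$$
Take a smooth bump $0\le\beta\le1$, supported in $[-1,1]$, with $\beta(0)=1$. Put
$$
\eta(s)=\tfrac34-\big(\tfrac34-\epsilon\big)\sum_i\beta\big(H^{-1/4}(s-y_i)\big).
$$
For large $H$ we have $|Q*\eta''|\le\epsilon/10$. Apply Proposition 5 with $\theta=\Sigma+\eta$ and $\tau=\epsilon/10$, and let $|t|\le\epsilon/10$. On the bands,
$$
|\varphi_1+t-n-\eta|\le\epsilon/2,\qquad\big|\varphi_0+t-n-\eta-Q*\sigma'+\tfrac12\big|\le\epsilon/2. \tag{17}
$$
Write $[\varphi]=\lfloor\varphi(-\ell s_0)+t\rfloor-\lfloor\varphi(\ell s_0)+t\rfloor$.

*Cells of $\varphi_1+t$.* Each outer gap has $\Delta\varphi_1>1$. By (17), successive points of $Z$ in a band lie in successive cells, with phase at least $\epsilon/2$ from the integers. Between the bands, every gap has $\Delta\varphi_1\le1-\pi/\nu<1-2\delta$. Thus no cell between $\ell s_0$ and $-\ell s_0$ misses $Z$, and
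$$
N_Z(\varphi_1+t)=2p+1+[\varphi_1].
$$
Only the $2p$ outer points can contribute to $\mathcal E(t)$. By averaging, we can choose $t$ with $\mathcal E(t)\le20p\delta/\epsilon$.

*Cells of $\varphi_0+t$.* By (17), the function $\varphi_0+t-n$ is at most $-\epsilon/2$ at $s=y_i$, and at least $1/5$ at $s=y_i+2H^{1/4}$. It is uniformly Lipschitz in $s$, so for large $q$ it has the same signs at the nearest points of $Z$. Between these two points, $\lfloor\varphi_0+t\rfloor$ increases by more than the number of gaps. Some cell between them therefore misses $Z$. These cells are distinct for different $i$, so
$$
N_Z(\varphi_0+t)\le2p+1+[\varphi_0]-m .
$$

*Comparison.* The function $Q*\sigma'$ is odd. Also $Q*\sigma'(s_0)\ge-\max Q-1$, since the only decrease of $\sigma$ within distance $H$ of $s_0$ has size one. Hence $[\varphi_0]-[\varphi_1]$ is bounded above by an absolute constant.

Now (13) with $X=Z$ gives $m\le C+20p\delta/\epsilon$, where $C$ is absolute. Insert this in (16), take $H$ large, and use $\ell p\le\nu\,d(q)$. ∎

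**Lemma 9.** *Fix $\epsilon>0$ and a sufficiently large $H$. Let $q$ be large, let $L\le q^4$, and put $r=(A-d(q^+))/\ell$.*

*(i) If $r\ge\sqrt H$, then $T\ge(1-\epsilon)4H$.*

*(ii) If $A-d(q)\le b\ell$, then $r\le C_b/H$, where $C_b$ depends only on $b$.*

*Proof.* Let $\sigma=\min(\max(u,1),H-1)$. We first show that, as $q\to\infty$,
$$
\int(\sigma-P*\sigma)_+\,ds\le1+o(1). \tag{18}
$$
Fix a small $\gamma>0$. Mollify $\sigma$ to a function $\tilde\sigma$ with values in $[1,H-1]$ and $\|\tilde\sigma-\sigma\|_1\le\gamma$. Its Lipschitz constant depends only on $H$ and $\gamma$. Apply Proposition 5 with $\theta'=\tilde\sigma$ and $\tau=\gamma/H$. Both $\varphi_0'$ and $\varphi_1'$ then lie between $\rho_0$ and $\rho_0+H/\ell$.

We evaluate $\bar N_Z(\varphi_1)-\bar N_Z(\varphi_0)$ from (12), in three regions.

* Gaps on which $u<0$ contribute one to each count, and cancel.
* The interval on which $u\ge H$ contributes the increment of $\varphi_1-\varphi_0$ across it. This is $\int_{-r}^r(\sigma-P*\sigma)+O(\gamma)$.
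* The region $0\le u<H$ has length at most $10H$, by Lemma 8, and its gaps have length $O(1/\nu)$. It contributes the integral of $\min(u,\sigma)-\min(u,P*\sigma)$, up to $O(\gamma)+o(1)$.

Since $1\le P*\sigma\le H-1$, the integrand equals $(\sigma-P*\sigma)_+$ in every region. As $\gamma$ is arbitrary, (14) gives (18).

(i) The function $(Q*\sigma)'$ is odd, with derivative $P*\sigma-\sigma$. For $s<0$, (18) therefore gives
$$
2(Q*\sigma)'(s)=\int_s^{-s}(\sigma-P*\sigma)\le1+o(1).
$$
Between $s=-r-T-\sqrt H$ and $s=-r+\sqrt H$, the function $Q*\sigma$ rises from $2$ to $2(H-1)$, up to errors $O(He^{-c\sqrt H})$. So $2H-5\le(\frac12+o(1))(T+2\sqrt H)$, which proves (i).

(ii) Here $\sigma-1\ge0$ vanishes outside $[-b,b]$. Hence
$$
\int_{-b}^b(\sigma-P*\sigma)=\int_{|s|>b}P*(\sigma-1)\ge c_b\int(\sigma-1)\ge2c_b\,r(H-2).
$$
By (18), the left side is at most $2$. ∎

### The number of atoms

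Fix a small $\epsilon$ and a large $H$. Given $q_0$, define $q_{j+1}=q_j^+$. Since $\psi'(k)\le Ck$, we have $q_j^2\ge q_0^2+cj$. So $q_j\to\infty$, and $\sum_j\sqrt{\delta(q_j)}$ is arbitrarily small when $q_0$ is large. By (5), the ratios $\Lambda(q_{j+1})/\Lambda(q_j)$ are then arbitrarily close to one.

*The depth from above.* Take $q_0$ large and fixed. Sum Lemma 8 using (15), and bound $d(q_0)$ by Lemma 4. Since $d$ is nondecreasing, we obtain
$$
d(q)\le(1+10\epsilon)\Lambda(q)+C_\epsilon\qquad\text{for all }q\text{ and }L. \tag{19}
$$
This holds whether or not $\Lambda(\infty)$ is finite.

*The depth from below.* Assume now that $\Lambda(\infty)=\infty$. Start from $q_0=\max(q_*,L^{1/4})$, where $q_*$ is a large constant. Let $n$ be the first index with
$$
A-d(q_{n+1})<\sqrt H\,\psi'(q_n).
$$
For $j\le n$, Lemma 9(i) and (15) give $d(q_j)\ge(1-2\epsilon)(\Lambda(q_j)-\Lambda(q_0))$. Since $d\le A$, the index $n$ is finite.

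Apply Lemma 9(ii) at $q_{n+1}$, with $b=2\sqrt H$ and a new large height $H'\ge4C_b/\epsilon_0$. We choose $q_*$ after $H'$. The wavenumber $\bar q=q_{n+1}+2\pi H'/\psi'(q_{n+1})$ then satisfies
$$
A-d(\bar q)\le\epsilon_0\psi'(\bar q)/2 .
$$
By Lemma 7, $Z$ is finite. This holds for every $L$. By $(*)$, $\#Z-1\le K\le\#Z$.

For large $q_*$ the ratio $\bar q/q_n$ is close to one, so
$$
d(q)\ge(1-3\epsilon)\Lambda(q)-\Lambda(q_0)\qquad(q\le\bar q). \tag{20}
$$
Let $L\to\infty$. Then $\Lambda(q_0)\le Cq_0^3=o(L)$, and (20) gives $\Lambda(\bar q)\le L$. By (5), $\psi'(\bar q)=o(L)$. In particular $d(\bar q)=A-o(L)$.

*The count.* In Lemma 7, write $\nu(\bar q)=\int_0^{\bar q}\psi'(\bar q)\,dk$. With (20) this gives
$$
K\le1+\frac1\pi\int_0^{\bar q}\big(A+3\epsilon L+o(L)-\Lambda(k)\big)\,dk\le1+K_*\big((1+7\epsilon)L\big).
$$
In the other direction, (7) and (19) give
$$
K\ge\frac1\pi\int_0^\infty\big(A-d(k)\big)\,dk\ge K_*\big((1-11\epsilon)L\big).
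$$
The function $K_*$ is convex and unbounded, with $K_*(0)=0$, so the additive $1$ can be absorbed. Since $\epsilon$ is arbitrary, $K=K_*((1+o(1))L)$.

Finally, (19), (20) and $d(\bar q)=A-o(L)$ show that $d(q)=\min(\Lambda(q),A)+o(L)$, uniformly in $q$. Passing from $Z$ to the support merges at most two gaps, whose lengths are bounded by Lemma 4. This proves Theorem 1(a). ∎

## 4 Extensions

### Continuous solutions

We now prove Theorem 1(b). Suppose $\Lambda(\infty)<\infty$. By (5), $\psi'(k)\to0$, so $v=0$. By (19), $d(\infty)$ is bounded uniformly in $L$. For large $L$, therefore, $G$ vanishes on $[-r,r]$, where $r=A-d(\infty)>0$.

The differential operator $\prod_{j\le n}(1-a_j^{-2}\partial^2)$ maps $f$ to the density $f_n$ of the sum of the remaining Laplace variables. The variance of $f_n$ tends to zero. Applying the operator to $G$ gives $f_n*\log(f*\mu)=0$ on $(-r,r)$. Letting $n\to\infty$, we find $f*\mu=1$ there.

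Applying the operator again gives $f_n*\mu=1$ on $(-r,r)$. So $\mu$ is Lebesgue measure on this interval, and $p_\star$ has constant density $e^{-S(Y)}$ there.

By Lemma 3, the points of $Z$ outside $[-r,r]$ are isolated and can accumulate only at $\pm r$. By $(*)$ they are atoms. If there were finitely many, $d(q)$ would be constant for large $q$. This contradicts Lemma 9(i), whose hypothesis holds for large $q$ because $\ell\to0$. ∎

### Power laws

We next prove Corollary 2. Suppose $\psi\sim\lambda k^\alpha$. Since $k\psi'(k)$ is monotone, it is asymptotic to $\lambda\alpha k^\alpha$. So (2) holds, and
$$
\Lambda(q)\sim\frac{2\alpha^2\lambda^2}{\pi(2\alpha-1)}\,q^{2\alpha-1}\quad(\alpha>\tfrac12),\qquad\Lambda(q)\sim\frac{\lambda^2}{2\pi}\log q\quad(\alpha=\tfrac12).
$$
For $\alpha<\frac12$, $\Lambda$ is bounded. The stated asymptotics follow from Theorem 1, the identity $K_*(L)=\frac1\pi\int_0^{L/2}\Lambda^{-1}(x)\,dx$, and $I\sim\log L$.

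Gaussian noise realizes $\alpha=2$. For $0<\alpha<2$ take $v=0$ and $a_j=j^{1/\alpha}$. Comparing the sum in (1) with an integral gives
$$
\psi(k)\sim k^\alpha\int_0^\infty\log(1+u^{-2/\alpha})\,du=\frac{\pi}{\sin(\pi\alpha/2)}\,k^\alpha .\qquad∎
$$

Some examples show the range of behaviour.

| Noise | $\alpha$ | Optimal input at large $L$ |
|---|---|---|
| Unit Gaussian | $2$ | $K\sim\frac38\big(\frac3{4\pi^2}\big)^{1/3}L^{4/3}$ |
| $a_j=j^{2/3}$ | $3/2$ | $K\sim\frac2{9\pi^{3/2}}L^{3/2}$ |
| $a_j=j$ (logistic) | $1$ | $K\sim L^2/(16\pi^2)$ |
| $a_j=j^{3/2}$ | $2/3$ | $K\asymp L^4$ |
| $a_j=j^2$ | $1/2$ | $\log K\sim L/(2\pi)$ |
| $a_j=j^3$ | $1/3$ | uniform in the bulk |

### When the four-thirds law holds

By (1), $\psi'(k)/k\to v$. Hence $\Lambda(q)=(2v^2/(3\pi)+o(1))q^3$. Under (1) and (2), Theorem 1 then gives
$$
\frac K{L^{4/3}}\to\frac38\Big(\frac3{4\pi^2v^2}\Big)^{1/3},
$$
where the limit is infinite if $v=0$. Within this class, $K\asymp L^{4/3}$ holds exactly when the noise has a Gaussian component. The constant depends only on the variance of that component.

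## 5 Conclusion

For even totally positive noise satisfying (2), the approach from a discrete to a continuous optimal input is controlled by the integral of $\psi'^2$. The exponent $\zeta=3/4$ of Abbott and Machta is the upper end of a continuous family. As the noise density becomes less smooth, $\zeta$ falls to zero. Once the integral converges, the optimal input acquires a continuous part at a finite value of $L$.

These results concern one use of a scalar additive channel, with the noise law fixed and the interval growing. The proof uses both total positivity and symmetry. It does not address other noise laws, repeated measurements or higher dimensions.

## Appendix: Ordering of the gaps

We prove Lemma 3. The counting argument is that of Li [7, Lemma 2 and Proposition 4]; see also [8, Lemma 4.1]. We add an approximation step to remove analyticity.

First suppose $v>0$, so that $G$ is real analytic. Let $a=\max\operatorname{supp}\mu$. Log-concavity gives $(\log(f*\mu))'(y)\le(\log f)'(y-a)$, and hence $G'\le0$ on $[a,\infty)$. Since $G\to-\infty$, analyticity makes the decrease strict. Thus $a=A$, and $G<0$ outside $[-A,A]$.

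Let $Z=\{z_1<\dots<z_n\}$ be the set of real zeros of $G$. Put $g_i=z_{i+1}-z_i$ and $g_n=\infty$. Fix $i<n$ with $z_i>0$, and set $h=g_i$. Label a site of $Z\cup(Z+h)$ by $+$ if it lies only in $Z$, and by $-$ if it lies only in $Z+h$. Call the other sites shared. For small $\eta>0$ consider
$$
\Gamma(x)=\big(G(x)-G(x-h)\big)(A+\eta-x)(x+A-h+\eta).
$$
This function is negative at $+$ sites and positive at $-$ sites. Each shared site supplies two zeros. These form a double zero, unless the site is $A$ or $h-A$, when the second zero comes from the quadratic factor. By the two facts in Section 2, $\Gamma$ has at most $\operatorname{sc}(\mu-\mu(\cdot-h))+2$ real zeros, counted with multiplicity.

The first and last sites are labelled. Take two consecutive labelled sites, with a run of $j$ shared sites between them. Let $e=1$ if their labels differ, and $e=0$ otherwise. Between them $\Gamma$ has at least $2j+e$ zeros. Whatever signs the shared sites carry, this stretch has at most $j+1$ sign changes, and their number has the parity of $e$.

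The excess of zeros over sign changes is therefore nonnegative on each stretch. For $j\ge1$ it is at least two, unless $j=1$ and $e=0$. For $j\ge3$ and $e=1$ it is at least three. The total excess is at most two.

The reflection $x\mapsto h-x$ preserves the sites and exchanges the labels. Consider the run containing the shared site $z_{i+1}$. If it were its own mirror image, it would have $e=1$ and contain $-z_i$, $z_i$ and $z_{i+1}$, which is impossible. So it has a distinct mirror image, and this forces $j=1$ and $e=0$.

The left neighbour of $z_{i+1}$ has label $-$ exactly when $g_{i-1}<g_i$. Its right neighbour has label $-$ exactly when $g_i<g_{i+1}$. These labels agree. Induction downward from $g_n=\infty$ gives $g_{i-1}<g_i$ whenever $z_i>0$. This proves the lemma for $v>0$.

If $v=0$, add independent Gaussian noise of variance $\varepsilon$ and let $\varepsilon\to0$ at fixed $L$. Along a subsequence, the optimal inputs converge weakly and the sets $Z_\varepsilon$ converge in the Hausdorff metric to a set $Z$. The noise densities have uniform exponential tails, and the logarithms of the output densities are uniformly $O(1+y^2)$. By dominated convergence, the functions $G_\varepsilon$ converge uniformly on $[-A,A]$.

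The limiting input satisfies the optimality condition, so it is $p_\star$. Its support lies in $Z$, and $G=0$ on $Z$. Every gap of $Z$ is a limit of gaps of $Z_\varepsilon$, so the separation property passes to the limit. ∎
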